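\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supnorm}[1]{\lVert#1\rVert_{\mathcal{L}}}
\newcommand{\hsnorm}[1]{\lVert#1\rVert_{\mathcal{K}_2}}
\newcommand{\arh}{\textsc{arh}}
\newcommand{\carh}{\textsc{carh}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumptions}

\begin{document}

\begin{frontmatter}

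\title{Minimax prediction of Conditional Autoregressive Hilbertian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Conditional Autoregressive Hilbertian process (\carh) is a function-valued autoregression whose operator depends on an observed $d$-dimensional covariate. Kernel predictors for this model are known to converge in probability under mixing and spectral conditions, but no rate has been given.

We determine the minimax rate of the mean square error of the one-step forecast. Suppose that the coefficients are $s$-H\"older in the covariate, that the covariance eigenvalues are $O(j^{-\alpha})$, and that the curves are bounded and lie within squared distance $O(j^{-\beta})$ of unknown $j$-dimensional subspaces, with $0\le\beta\le\alpha-1$. The rate is then $n^{-\gamma}$, where
\[
\gamma=\min\Big\{\frac{2s}{2s+d},\ \frac{\alpha}{\alpha+1},\ \frac{\alpha-1}{\alpha-\beta}\Big\}.
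\]
The upper and lower bounds match up to constants, except for a logarithmic gap when the minimum is attained more than once. One predictor reaches this rate without knowing $s$, $\alpha$ or $\beta$. It needs no mixing, no density for the covariate, no spacing of eigenvalues and no source condition.

The construction is consistent for every square-integrable \carh{} process, and it is optimal up to logarithms for sub-Gaussian curves. We also show that predictors localized at the usual bandwidth lose a power of $n$.
\end{abstract}

\begin{keyword}
Functional time series \sep Minimax rate \sep Adaptive prediction \sep Exogenous covariate
\MSC 62G08 \sep 62M10 \sep 62M20
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $Z=(Z_k,k\in\Z)$ be a stationary sequence of random curves, seen as elements of a Hilbert space $H$. We wish to forecast $Z_{n+1}$ from $Z_1,\dots,Z_n$. The standard model for this task is the Autoregressive Hilbertian process (\arh),
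\[
Z_k=\rho Z_{k-1}+\epsilon_k,
\]
where $\rho$ is a bounded linear operator; see Bosq \cite{bosq}. Caponera and Panaretos \cite{cp} give rates for the estimation of $\rho$. Mas and Roche \cite{mr} recently obtained minimax rates for prediction. They work with independent innovations and an operator that is regular with respect to the covariances of the process and of the noise. Their conditions force $\rho$ to be Hilbert--Schmidt.

An exogenous sequence $V=(V_k,k\in\Z)$ can enter the model through the operator:
\begin{equation}\label{eq:carh0}
Z_k=a+\rho_{V_k}(Z_{k-1}-a)+\epsilon_k .
\end{equation}
Guillas \cite{guillas} studied two regimes selected by Bernoulli variables. Cugliari \cite{cug} took $V_k\in\R^d$ and called \eqref{eq:carh0} the Conditional Autoregressive Hilbertian process (\carh). He built projection and resolvent predictors from Nadaraya--Watson estimates of the conditional covariance operators. Theorems 3.9 and 3.10 of \cite{cug} state their convergence in probability, at a fixed value of the covariate and without a rate. They require bounded curves, geometric mixing of $Z$ and $V$, a smooth density for $V$ and a one-to-one conditional covariance. Varying-coefficient functional regression has been studied for independent data \cite{wfm}, but we know of no rate for \carh{} prediction.

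In this paper we find the optimal rate. Let $s$ be the smoothness of the coefficients in $v$, let $\alpha$ be the decay exponent of the covariance eigenvalues, and let $\beta$ measure the almost sure regularity of the curves, with $\beta=0$ for curves that are only bounded. Put
\begin{equation}\label{eq:gamma}
\gamma_1=\frac{2s}{2s+d},\qquad \gamma_2=\frac{\alpha}{\alpha+1},\qquad
\gamma_3=\frac{\alpha-1}{\alpha-\beta},\qquad \gamma=\min(\gamma_1,\gamma_2,\gamma_3).
\end{equation}
Our main result, Theorem \ref{thm:main}, shows that the minimax risk has order $n^{-\gamma}$, up to a logarithmic factor in case of a tie. Thus the costs of the covariate and of the infinite dimension do not compound: only the larger one is paid. By contrast, a predictor that keeps only the observations whose covariate lies within the usual bandwidth of $V_{n+1}$ cannot have a better exponent than the product $\gamma_1\min(\gamma_2,\gamma_3)$.

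Rates given by a minimum of input and output exponents are known when a single operator is learned from independent pairs. Jin et al.\ \cite{jin} treat Hilbert--Schmidt classes, using a ridge parameter that varies along a known basis of the output space. Chen and Sanz-Alonso \cite{csa} treat operators between Sobolev spaces, with Gaussian inputs and noise of prescribed covariances. Here the operator varies with a covariate, the data form one possibly non-ergodic trajectory, and no basis is known.

Several tools are borrowed.
\begin{itemize}
\item The basic rule is the ridge forecaster of Vovk \cite{vovk} and Azoury and Warmuth \cite{aw}; see \cite{jgr,brg} for kernel and Hilbert-valued versions.
\item The output-dependent ridge follows \cite{jin}. Its coupling with the scales of the covariate is in the spirit of hyperbolic cross approximation \cite{dtu}.
\item The unknown subspaces are replaced by a sequential form of the greedy reduced bases of \cite{binev,dpw}.
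\item Tuning is by exponential weights \cite{cbl}.
\item Cumulative bounds become a bound for a single forecast by averaging over windows, as in Han, Jana and Wu \cite{hjw}, who build on \cite{yb}.
\end{itemize}
The main new step is Proposition \ref{prop:key}. It bounds the error jointly over the scales of the covariate and over output subspaces that change with the data.

Section \ref{sec:carh} presents the model and the predictor. The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. \ref{sec:lops} collects the facts we use about operators, and \ref{sec:proofs} contains the proofs.

\section{The \carh{} process and its predictor}\label{sec:carh}

\subsection{Preliminaries}

The space $H$ is real, separable and infinite-dimensional, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $(u\otimes w)z=\langle u,z\rangle w$. The operator and Hilbert--Schmidt norms are $\supnorm{\cdot}$ and $\hsnorm{\cdot}$. Projections are orthogonal, and $P^\perp=\Id-P$.

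The covariate takes values in $[0,1]^d$, with $d\ge1$. For the consistency result this is no restriction, since $\R^d$ can be mapped onto $(0,1)^d$ by a fixed homeomorphism. The information available for forecasting $Z_k$ is $\G_k=\sigma(Z_{j-1},V_j:j\le k)$. Throughout, $n\ge3$ and $N=\lceil\log_2n\rceil$.

\subsection{The model}

\begin{assumption}\label{ass:model}
The sequence $(Z_k,V_k)_{k\in\Z}$ is strictly stationary, $\E\|Z_0\|^2<\infty$, and
\begin{equation}\label{eq:carh}
\tilde Z_k:=\E(Z_k\mid\G_k)=m_{V_k}+\rho_{V_k}Z_{k-1}.
\end{equation}
Here $v\mapsto m_v\in H$ and $v\mapsto\rho_vz$, $z\in H$, are Borel maps, and $\sup_v\supnorm{\rho_v}<\infty$.
\end{assumption}

Suppose that $V$ is stationary, that $\epsilon$ is a strong white noise independent of $V$, and that $\sup_v\supnorm{\rho_v}<1$. Then the stationary solution of \eqref{eq:carh0} satisfies these assumptions with $m_v=a-\rho_va$. Equation \eqref{eq:carh} also allows conditionally heteroscedastic noise, feedback from $Z$ to $V$, and non-compact operators.

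A \emph{predictor} is a measurable function $\check Z_{n+1}$ of $Z_1,\dots,Z_n$ and $V_1,\dots,V_{n+1}$. Its risk under the law $P$ of the process is
\[
\mathcal R(\check Z_{n+1},P)=\E\|\check Z_{n+1}-\tilde Z_{n+1}\|^2 .
\]
This is the excess of its mean square forecast error over that of the best forecast.

\subsection{Associated operators}

We first define a sequential rule. It reads $Y_0,V_1,Y_1,V_2,\dots$, where $\|Y_t\|\le1$, and forecasts $Y_t$ after reading $V_t$, for $1\le t\le n$. Put $X_t=(1,Y_{t-1})\in\bar H=\R\oplus H$.

For $0\le l\le N$, let $\D_l$ be the partition of $[0,1]^d$ into $M_l=2^{ld}$ dyadic cubes, and let $v_D$ be the lower corner of $D\in\D_l$. Given a degree $p$ and positive ridge parameters $\mu=(\mu_l)_{0\le l\le N}$, define
\[
\Phi_{D,t}=\one_D(V_t)\Big(\big(2^l(V_t-v_D)\big)^\nu X_t\Big)_{|\nu|\le p},
\qquad
x_t=\big(\mu_l^{-1/2}\Phi_{D,t}\big)_{0\le l\le N,\ D\in\D_l},
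\]
where $\nu$ runs over multi-indices. These vectors lie in finite orthogonal sums of copies of $\bar H$. The associated resolvent forecast is
\begin{equation}\label{eq:vaw}
\sum_{u=1}^{t-1}w_{t,u}Y_u,\qquad
w_{t,u}=\langle x_t,\Sigma_t^{-1}x_u\rangle,\qquad
\Sigma_t=\Id+\sum_{u=1}^tx_u\otimes x_u .
\end{equation}
If $\mathbf G$ is the Gram matrix of $x_1,\dots,x_t$, then $w_{t,u}$ is the $(t,u)$ entry of $\mathbf G(\mathbf G+\Id)^{-1}$. So only inner products of observed curves are needed.

\subsection{Estimation of the output subspaces}

For $j\ge1$ let $G_{j,1}=\{0\}$ and
\begin{equation}\label{eq:greedy}
\chi_{j,t}=\one\{\dist^2(Y_t,G_{j,t})>2^{-j}\},\qquad
G_{j,t+1}=G_{j,t}+\spn(\chi_{j,t}Y_t).
\end{equation}
Fix an integer $K\ge0$. For $1\le k\le K$, let $P_{k,t}$ be the projection on $G_{1,t}+\dots+G_{k,t}$. Set $P_{0,t}=0$ and $P_{K+1,t}=\Id$. These projections increase with $k$ and with $t$. For each $t$, the projections $Q_{k,t}=P_{k+1,t}-P_{k,t}$, $0\le k\le K$, are mutually orthogonal and sum to $\Id$.

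\subsection{The predictor}

Let $\T_n$ be the set of tunings $\tau=(p,K,u_1,u_2,u_3,u_4)$ with $p,K\in\{0,\dots,N^2\}$ and $u_i\in N^{-2}\Z\cap[0,N^2]$. Then $\ln|\T_n|=O(\ln N)$. A tuning defines ridge parameters by
\begin{equation}\label{eq:mu}
\log_2\mu_{kl}=-k+u_1l+(u_2-u_3l-u_4k)_+ .
\end{equation}
Let $w^{(k)}_{t,u}$ be the weights in \eqref{eq:vaw} for $\mu=(\mu_{kl})_l$, and set
\[
\hat Y^\tau_t=\sum_{k=0}^KQ_{k,t}\sum_{u=1}^{t-1}w^{(k)}_{t,u}Y_u .
\]
Write $[y]=y/\max(1,\|y\|)$. The tunings are combined into
\[
\hat Y_t=\sum_{\tau\in\T_n}q_{\tau,t}[\hat Y_t^\tau],\qquad
q_{\tau,t}\propto\exp\Big(-\frac18\sum_{u=1}^{t-1}\|[\hat Y^\tau_u]-Y_u\|^2\Big),\qquad\sum_\tau q_{\tau,t}=1 .
\]
This defines maps $\pi_t$ such that $\hat Y_t=\pi_t(Y_0,V_1,\dots,Y_{t-1},V_t)$. We apply each of them to the most recent data and average:
\begin{equation}\label{eq:window}
\bar Y_{n+1}=\frac1n\sum_{t=1}^n\pi_t(Y_{n+1-t},V_{n+2-t},\dots,Y_n,V_{n+1}).
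\end{equation}
Finally, for a radius $R>0$, our predictor is
\[
\hat Z^R_{n+1}=R\,\bar Y_{n+1},\qquad\text{computed from }Y_t=R^{-1}Z_t\one\{\|Z_t\|\le R\}.
\]
Given the inner products of the curves, it takes a number of operations polynomial in $n$.

\section{Main results}\label{sec:main}

\subsection{Convergence of the predictor}

Consistency requires nothing beyond the model.

\begin{thm}\label{thm:cons}
Under Assumptions \ref{ass:model}, $\mathcal R(\hat Z^{\ln n}_{n+1},P)\to0$ as $n\to\infty$.
\end{thm}

None of the boundedness, mixing, density, smoothness or spectral conditions of \cite{cug} is used, and the convergence is in mean square. Note that our error is that of the forecast actually made, at $(V_{n+1},Z_n)$, whereas \cite{cug} fixes the value $v$. Without assumptions on the law of $V$, a prescribed $v$ need never be approached by the data.

\subsection{The minimax rate}

Define $F_v:\bar H\to H$ by $F_v(c,z)=cm_v+\rho_vz$. We call such a map \emph{$(s,L)$-H\"older} if, with $p=\lceil s\rceil-1$ and in the norm $\supnorm{\cdot}$, its partial derivatives in $v$ of orders $0,\dots,p$ are bounded by $L$, and those of order $p$ are H\"older continuous with exponent $s-p$ and constant $L$.

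\begin{assumption}\label{ass:rate}
For given $s,L>0$, $A\ge1$, $\alpha>1$ and $0\le\beta\le\alpha-1$:
\begin{description}
\item[i.] The map $v\mapsto F_v$ is $(s,L)$-H\"older.
\item[ii.] $\|Z_0\|\le1$ a.s., and the ordered eigenvalues of $\Gamma=\E(Z_0\otimes Z_0)$ satisfy $\lambda_j\le Aj^{-\alpha}$ for $j\ge1$.
\item[iii.] For each $j\ge0$ there is a non-random subspace $H_j$ of dimension at most $j$ such that $\dist^2(Z_0,H_j)\le A(j+1)^{-\beta}$ a.s.
\end{description}
\end{assumption}

Let $\mathcal P$ be the set of laws satisfying Assumptions \ref{ass:model} and \ref{ass:rate}. With $\gamma$ as in \eqref{eq:gamma}, put
\[
r_n=\begin{cases}
n^{-\gamma}&\text{if exactly one of $\gamma_1,\gamma_2,\gamma_3$ equals $\gamma$},\\
n^{-\gamma}(\ln n)^3&\text{otherwise}.
\end{cases}
\]
From now on, $c$ and $C$ denote positive constants that depend only on $(d,s,L,A,\alpha,\beta)$.

\begin{thm}\label{thm:main}
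For all $n\ge3$,
\[
c\,n^{-\gamma}\le\inf_{\check Z_{n+1}}\sup_{P\in\mathcal P}\mathcal R(\check Z_{n+1},P)
\le\sup_{P\in\mathcal P}\mathcal R(\hat Z^1_{n+1},P)\le C\,r_n .
\]
The lower bound already holds for the processes \eqref{eq:carh0} in $\mathcal P$ with $a=0$, i.i.d.\ uniform covariates, i.i.d.\ innovations independent of $V$, and operators $\rho_v$ of finite rank and norm at most $1/2$.
\end{thm}

The predictor $\hat Z^1_{n+1}$ does not depend on $s,L,A,\alpha,\beta$ or on the spaces $H_j$. So, away from ties, adaptation costs only a constant factor. The same is true of arbitrary stationary dependence in the covariate.

Some comments on the assumptions are in order. The bound $1$ in (ii) is a normalization: if $\|Z_0\|\le M_Z$, take $R=M_Z$. The operator $\Gamma$ is unconditional. It differs from the covariance operator by a term of rank one, which does not affect the decay exponent.

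Condition (iii) follows from (ii) when $\beta=0$. It plays a role similar to the embedding condition of kernel regression \cite{fs}. It implies $\lambda_j=O(j^{-\beta-1})$, so nothing is lost by taking $\beta\le\alpha-1$.

No condition ties $\rho_v$ to the eigenbasis of $\Gamma$. Such conditions give faster rates for \arh{} processes \cite{mr}, and Theorem \ref{thm:main} does not address those smaller classes. We do not know the exact logarithmic factor at a tie.

\subsection{Unbounded curves}

Let $\mathcal P_G$ be the set of laws that satisfy Assumptions \ref{ass:model} and \ref{ass:rate}(i) and for which, in some unknown orthonormal basis $(e_j)$,
\begin{equation}\label{eq:subg}
\E\exp\big(j^\alpha\langle Z_0,e_j\rangle^2/A\big)\le2,\qquad j\ge1 .
\end{equation}

\begin{thm}\label{thm:gauss}
Define $\gamma$ and $r_n$ with $\beta=\alpha-1$, so that $\gamma=\min\{2s/(2s+d),\,\alpha/(\alpha+1),\,\alpha-1\}$. Then for all $n\ge3$,
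\[
c\,n^{-\gamma}\le\inf_{\check Z_{n+1}}\sup_{P\in\mathcal P_G}\mathcal R(\check Z_{n+1},P)
\le\sup_{P\in\mathcal P_G}\mathcal R(\hat Z^{\ln n}_{n+1},P)\le C(\ln n)^2r_n .
\]
The lower bound already holds for i.i.d.\ Gaussian innovations.
\end{thm}

\subsection{Local predictors}

For $h>0$ let
\[
S_h=\{n\}\cup\big\{1\le t<n:\ \min(|V_t-V_{n+1}|_\infty,|V_{t+1}-V_{n+1}|_\infty)\le h\big\}.
\]
A predictor is \emph{$h$-local} if it is a function of the covariates and of $(Z_t)_{t\in S_h}$. The projection and resolvent predictors of \cite{cug}, taken at $v=V_{n+1}$ and applied to $Z_n$, are $h$-local when the kernel is supported in $[-1,1]^d$, the bandwidths are at most $h$, and empty windows get zero weights.

\begin{thm}\label{thm:local}
Every $h$-local predictor satisfies
\[
\sup_{P\in\mathcal P}\mathcal R(\check Z_{n+1},P)\ge c\,(1+nh^d)^{-\min(\gamma_2,\gamma_3)}.
\]
\end{thm}

Let $h$ have the usual order $n^{-1/(2s+d)}$ up to logarithms, as it does in \cite{cug} with $s=2$. The exponent in this bound is then $\gamma_1\min(\gamma_2,\gamma_3)$, which is strictly less than $\gamma$. No choice of the projection dimension or of the resolvent parameter removes this loss.

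\section{Examples}\label{sec:ex}

First take bounded curves, $\beta=0$ and $s=2$. If $\alpha>1+4/d$, the minimax risk has the exact order $n^{-4/(4+d)}$. This is the rate of real-valued nonparametric regression on $V$. In particular, $\hat Z^1_{n+1}$ reaches it whenever the eigenvalues of $\Gamma$ decay geometrically.

Next let $H=L^2[0,1]$ and let the curves lie in a H\"older ball of order $r$. Then we may take $\beta=2r$ and $\alpha=2r+1$. Here, as in Theorem \ref{thm:gauss}, the smaller of $\gamma_2$ and $\gamma_3$ is $\alpha-1$ for $\alpha<(1+\sqrt5)/2$, and $\alpha/(\alpha+1)$ above that value.

Table \ref{tab} lists some exponents for a scalar covariate, such as the temperature summary used in \cite{cug}.

\begin{table}[!ht]\centering
\begin{tabular}{lcccc}\hline
$(\alpha,\beta)$ & $(3/2,1/2)$ & $(2,0)$ & $(2,1)$ & $(6,0)$\\ \hline\hline
Minimax exponent $\gamma$ & $1/2$ & $1/2$ & $2/3$ & $4/5$\\
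Upper limit for local predictors, $h\asymp n^{-1/5}$ & $2/5$ & $2/5$ & $8/15$ & $2/3$\\ \hline
\end{tabular}
\caption{Exponents given by Theorems \ref{thm:main} and \ref{thm:local} for $d=1$ and $s=2$.}\label{tab}
\end{table}

\appendix

\section{Linear operators in Hilbert spaces}\label{sec:lops}

Let $S$ be a positive operator of finite rank, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. If the closed span of an orthonormal family $(b_i)$ contains the range of $S$, Hadamard's inequality reads
\begin{equation}\label{eq:had}
\ln\det(\Id+S)\le\sum_i\ln(1+\langle Sb_i,b_i\rangle).
\end{equation}
For a projection $P$ of rank at most $j$, Ky Fan's principle gives
\begin{equation}\label{eq:fan}
\sum_{i>j}\sigma_i\le\tr(P^\perp S).
\end{equation}

For $\mu>0$, let $S\wedge\mu$ be obtained from $S$ by replacing each $\sigma_i$ with $\min(\sigma_i,\mu)$. Its norm is at most $\mu$. Since $\min(x,1)\le2\ln(1+x)$, its trace is at most $2\mu\ln\det(\Id+S/\mu)$. Hence, for a bounded operator $B$ and a projection $W$,
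\begin{equation}\label{eq:trace}
\tr\big(WB(S\wedge\mu)B^*W\big)\le\mu\supnorm{B}^2\min\{\rank W,\ 2\ln\det(\Id+S/\mu)\}.
\end{equation}

Finally, let $\Sigma'=\Id+S$, $\Sigma=\Sigma'+x\otimes x$ and $\ell=\langle x,\Sigma^{-1}x\rangle$. Then $0\le\ell<1$, $\ell\le\|x\|^2$, and
\begin{equation}\label{eq:sm}
\Sigma'^{-1}=\Sigma^{-1}+\frac{(\Sigma^{-1}x)\otimes(\Sigma^{-1}x)}{1-\ell},\qquad
\det\Sigma'=(1-\ell)\det\Sigma .
\end{equation}

\section{Proofs}\label{sec:proofs}

In the upper bounds, $Y_t$ is a fixed Borel function of $Z_t$ with values in the unit ball, and
\[
f_t=\E(Y_t\mid\G_t),\qquad\varepsilon_t=Y_t-f_t.
\]
The sequence $(Y_t,V_t,f_t)$ is stationary. The weights $w_{t,u}$, the projections $P_{k,t}$ and the forecasts at time $t$ are $\G_t$-measurable and bounded. Sums over $t$ run from $1$ to $n$ unless stated otherwise.

\subsection*{Three lemmas}

The first lemma is deterministic. Its scalar case is the inequality of \cite{vovk,aw}.

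\begin{lem}\label{lem:vaw}
Let $x_1,\dots,x_n$ belong to a Hilbert space, let $w_{t,u}$ be given by \eqref{eq:vaw}, and put $\ell_t=w_{t,t}$. Then $\sum_t\ell_t\le\ln\det\Sigma_n$. Moreover, let $y_1,\dots,y_n\in H$ and $\hat y_t=\sum_{u<t}w_{t,u}y_u$. For all projections $W_1\ge\dots\ge W_n$ on $H$ and every bounded operator $\Theta$ of finite rank,
\begin{equation}\label{eq:regret}
\sum_t\|W_t(\hat y_t-y_t)\|^2\le\sum_t\|W_t(\Theta x_t-y_t)\|^2+\hsnorm{W_1\Theta}^2+\sum_t\ell_t\|W_ty_t\|^2 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:sm}, $\ell_t\le-\ln(1-\ell_t)=\ln\det\Sigma_t-\ln\det\Sigma_{t-1}$. This gives the first claim.

Suppose first that the $y_t$ are real. Put $b_t=\sum_{u\le t}y_ux_u$ and $q_t=\langle b_t,\Sigma_t^{-1}b_t\rangle$. By expansion and by \eqref{eq:sm},
\[
q_t=\langle b_{t-1},\Sigma_t^{-1}b_{t-1}\rangle+2y_t\hat y_t+\ell_ty_t^2,\qquad
q_{t-1}=\langle b_{t-1},\Sigma_t^{-1}b_{t-1}\rangle+\frac{\hat y_t^2}{1-\ell_t}.
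\]
Therefore $(\hat y_t-y_t)^2\le y_t^2-(q_t-q_{t-1})+\ell_ty_t^2$. For $T\le n$, the minimum over $\theta$ of $\sum_{t\le T}(\langle\theta,x_t\rangle-y_t)^2+\|\theta\|^2$ is $\sum_{t\le T}y_t^2-q_T$. So for every $\theta$,
\[
\sum_{t\le T}(\hat y_t-y_t)^2\le\sum_{t\le T}(\langle\theta,x_t\rangle-y_t)^2+\|\theta\|^2+\sum_{t\le T}\ell_ty_t^2 .
\]

In the general case put $W_{n+1}=0$ and choose, for each $T$, an orthonormal basis of the range of $W_T-W_{T+1}$. A vector $e$ of this basis satisfies $W_te=e$ for $t\le T$ and $W_te=0$ for $t>T$. Apply the last display with horizon $T$ to the numbers $\langle y_t,e\rangle$ and to $\theta=\Theta^*e$. Summing over $e$ and $T$ gives \eqref{eq:regret}.
\end{proof}

The second lemma combines the standard arguments of \cite{cbl} and \cite{hjw}.

\begin{lem}\label{lem:red}
For every $\tau\in\T_n$, the average \eqref{eq:window} satisfies
\[
\E\|\bar Y_{n+1}-f_{n+1}\|^2\le\frac1n\sum_t\E\|\hat Y^\tau_t-f_t\|^2+\frac{8\ln|\T_n|}{n}.
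\]
\end{lem}

\begin{proof}
Let $\|y\|\le1$. The second derivative of $z\mapsto\exp(-\|z-y\|^2/8)$ in a unit direction $e$ has the sign of $\langle z-y,e\rangle^2-4$. So this function is concave on the unit ball, and
\[
\exp(-\|\hat Y_t-Y_t\|^2/8)\ge\sum_{\tau'}q_{\tau',t}\exp(-\|[\hat Y^{\tau'}_t]-Y_t\|^2/8).
\]
The product over $t$ of the right-hand sides telescopes to $|\T_n|^{-1}\sum_{\tau'}\exp(-\sum_t\|[\hat Y_t^{\tau'}]-Y_t\|^2/8)$. Keep only the term $\tau'=\tau$. Since $[\cdot]$ is the metric projection on the unit ball,
\[
\sum_t\|\hat Y_t-Y_t\|^2\le\sum_t\|\hat Y_t^\tau-Y_t\|^2+8\ln|\T_n| .
\]
For bounded $\G_t$-measurable $U$ we have
\begin{equation}\label{eq:pyth}
\E\|U-Y_t\|^2=\E\|U-f_t\|^2+\E\|\varepsilon_t\|^2 .
\end{equation}
So, after taking expectations, $Y_t$ may be replaced by $f_t$ on both sides. Finally, convexity and stationarity give $\E\|\bar Y_{n+1}-f_{n+1}\|^2\le n^{-1}\sum_t\E\|\hat Y_t-f_t\|^2$.
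\end{proof}

The third lemma is a volume argument of the kind used in \cite{dpw}.

\begin{lem}\label{lem:greedy}
The construction \eqref{eq:greedy} satisfies, for $0\le k\le K$,
\begin{equation}\label{eq:resid}
\|P_{k,t}^\perp Y_t\|^2\le2^{-k}+\sum_{j=1}^k2^{-j}\chi_{j,t}.
\end{equation}
Suppose in addition that $\beta>0$ and that $\dist^2(Y_t,H_i)\le A(i+1)^{-\beta}$ for all $t\le n$ and $0\le i\le n$, where $\dim H_i\le i$. Then $\sum_t\chi_{j,t}\le C2^{j/\beta}$.
\end{lem}

\begin{proof}
Put $\chi_{0,t}=0$ and let $j^*$ be the largest $j\le k$ with $\chi_{j,t}=0$. Then
\[
\|P^\perp_{k,t}Y_t\|^2\le2^{-j^*}=2^{-k}+\sum_{j^*<j\le k}2^{-j},
\]
which proves \eqref{eq:resid}.

Let $z_1,\dots,z_r$ be the vectors $Y_t$ with $\chi_{j,t}=1$, and let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero eigenvalues of $\sum_iz_i\otimes z_i$. Each $z_i$ is at squared distance more than $2^{-j}$ from the span of the earlier ones. So their Gram determinant $\prod_i\sigma_i$ exceeds $2^{-jr}$.

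Applying \eqref{eq:fan} with the projection on $H_{\lfloor i/2\rfloor}$ gives $(i/2)\sigma_i\le rA(i/2)^{-\beta}$. As $r!\ge(r/e)^r$,
\[
2^{-jr}<(rA2^{1+\beta})^r(r!)^{-1-\beta}\le\big(A(2e)^{1+\beta}r^{-\beta}\big)^r .
\]
Hence $r^\beta\le A(2e)^{1+\beta}2^j$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:cons}}

Fix $\delta>0$. There are a level $l_0$, vectors $\bar m_v$ and finite-rank operators $\bar\rho_v$, all constant on the cubes of $\D_{l_0}$, such that
\begin{equation}\label{eq:approx}
\E\|\tilde Z_1-\bar m_{V_1}-\bar\rho_{V_1}Z_0\|^2\le\delta .
\end{equation}
To see this, take an orthonormal basis $(e_j)$. Since $\sup_v\supnorm{\rho_v}<\infty$, the sum $\sum_{j\le J}\langle Z_0,e_j\rangle\rho_{V_1}e_j$ tends to $\rho_{V_1}Z_0$ in $L^2$ as $J\to\infty$. Dyadic step functions are dense in $L^2(\nu;H)$ for every finite Borel measure $\nu$ on the cube. Apply this to $v\mapsto\rho_ve_j$ with $\nu(B)=\E[\langle Z_0,e_j\rangle^2\one_B(V_1)]$. Apply it also to $v\mapsto m_v$ with the law of $V_1$, noting that $m_{V_1}=\tilde Z_1-\rho_{V_1}Z_0\in L^2$. This gives \eqref{eq:approx}.

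Let $R=\ln n$ and $Y_t=R^{-1}Z_t\one\{\|Z_t\|\le R\}$, and suppose $N\ge l_0$. Take the tuning $\tau$ with $p=K=u_1=u_3=u_4=0$ and $u_2=\lceil N/2\rceil$. All its ridge parameters equal one number $\mu\in[\sqrt n,4\sqrt n]$. Hence $\ell_t\le\|x_t\|^2\le2(N+1)/\sqrt n$.

Let $\Theta$ act as $\sqrt\mu\,(R^{-1}\bar m_v,\bar\rho_v)$, $v\in D$, on the coordinate $D\in\D_{l_0}$, and as zero on the other coordinates. Then $\Theta x_t=R^{-1}\bar m_{V_t}+\bar\rho_{V_t}Y_{t-1}$, and $\hsnorm{\Theta}^2\le C_\delta\sqrt n$ with $C_\delta$ independent of $n$. Apply Lemma \ref{lem:vaw} with $y_t=Y_t$ and $W_t=\Id$, then \eqref{eq:pyth}, then Lemma \ref{lem:red}. We get
\[
\E\|R\bar Y_{n+1}-Rf_{n+1}\|^2\le\E\|R\Theta x_1-Rf_1\|^2
+R^2\Big(\frac{C_\delta+2(N+1)}{\sqrt n}+\frac{8\ln|\T_n|}{n}\Big).
\]
The last term tends to zero. Also $Rf_1\to\tilde Z_1$ and $R\Theta x_1\to\bar m_{V_1}+\bar\rho_{V_1}Z_0$ in $L^2$. By stationarity and \eqref{eq:approx}, the upper limit of the risk is at most $\delta$, and $\delta$ is arbitrary.\qed

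\subsection*{Proof of Theorem \ref{thm:main}: upper bound}

We prove a statement that tolerates a small error in the model, as this is needed for Theorem \ref{thm:gauss}. The upper bound of Theorem \ref{thm:main} is the case $Y_t=Z_t$, $\Delta=0$, with $(e_j)$ a sequence of eigenvectors of $\Gamma$.

\begin{prop}\label{prop:key}
Suppose that $Y_0$ lies a.s.\ in the closed span of an orthonormal sequence $(e_j)_{j\ge1}$ with $\E\langle Y_0,e_j\rangle^2\le Aj^{-\alpha}$. Suppose also that $Y_0$ satisfies Assumption \ref{ass:rate}(iii) for $0\le j\le n$. Let $F$ be any $(s,L)$-H\"older map and put $\Delta^2=\E\|f_1-F_{V_1}X_1\|^2$. Then
\[
\E\|\bar Y_{n+1}-f_{n+1}\|^2\le C(r_n+\Delta^2\ln n).
\]
\end{prop}

\begin{proof}
The left-hand side is at most $4$, so we may assume $n\ge C$. By Lemma \ref{lem:red}, it is enough to find one $\tau\in\T_n$ for which
\[
\mathcal E:=\sum_t\E\|\hat Y_t^\tau-f_t\|^2\le Cn(r_n+\Delta^2\ln n).
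\]
We take
\[
p=\lceil s\rceil-1,\qquad K=\Big\lceil\frac{\beta}{\alpha-\beta}\log_2n\Big\rceil,
\]
so that $K=0$ when $\beta=0$. When $\beta>0$ we write $J_k=2^{k/\beta}$. The $u_i$ are chosen in Step 4.

\smallskip
\emph{Step 1: signal and noise.}
Let $x^{(k)}_t$ and $\ell_{k,t}=w^{(k)}_{t,t}$ correspond to $(\mu_{kl})_l$. Put
\[
\hat f_{k,t}=\sum_{u<t}w^{(k)}_{t,u}f_u,\qquad
\hat\varepsilon_{k,t}=\sum_{u<t}w^{(k)}_{t,u}\varepsilon_u,\qquad
W_{k,t}=P_{k+1,n}-P_{k,t}.
\]
The $W_{k,t}$ are projections, they decrease in $t$, and $Q_{k,t}\le W_{k,t}\le P_{k,t}^\perp$. Therefore
\begin{equation}\label{eq:split}
\|\hat Y^\tau_t-f_t\|^2\le2\sum_{k=0}^K\Big(\|W_{k,t}(\hat f_{k,t}-f_t)\|^2+\|P_{k,t}^\perp\hat\varepsilon_{k,t}\|^2\Big).
\end{equation}

The $W_{k,t}$ depend on the whole sample, but Lemma \ref{lem:vaw} holds path by path. Apply it with $y_t=f_t$ and an operator $\Theta_k$ that may also depend on the whole sample:
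\[
\sum_t\|W_{k,t}(\hat f_{k,t}-f_t)\|^2\le\mathcal A_k+\sum_t\ell_{k,t}\|P^\perp_{k,t}f_t\|^2,
\]
where
\[
\mathcal A_k=\sum_t\|W_{k,1}(f_t-\Theta_kx_t^{(k)})\|^2+\hsnorm{W_{k,1}\Theta_k}^2 .
\]
Next apply the lemma with $y_t=\varepsilon_t$, $\Theta=0$ and $W_t=P_{k,t}^\perp$. Expanding the square gives
\[
\sum_t\|P^\perp_{k,t}\hat\varepsilon_{k,t}\|^2\le2\sum_t\langle P_{k,t}^\perp\hat\varepsilon_{k,t},\varepsilon_t\rangle+\sum_t\ell_{k,t}\|P^\perp_{k,t}\varepsilon_t\|^2 .
\]
The quantities $P_{k,t}$, $\hat\varepsilon_{k,t}$, $\ell_{k,t}$ and $f_t$ are $\G_t$-measurable. So $\langle P_{k,t}^\perp\hat\varepsilon_{k,t},\varepsilon_t\rangle$ and $\ell_{k,t}\langle P_{k,t}^\perp f_t,\varepsilon_t\rangle$ have mean zero. With \eqref{eq:split}, \eqref{eq:resid} and $\ell_{k,t}\le1$, this yields
\begin{equation}\label{eq:step1}
\mathcal E\le2\sum_{k=0}^K\E\Big(\mathcal A_k+\sum_t\ell_{k,t}\|P_{k,t}^\perp Y_t\|^2\Big)
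\le2\sum_{k=0}^K\E\Big(\mathcal A_k+2^{-k}\sum_t\ell_{k,t}\Big)+2\E\mathcal B,
\end{equation}
where $\mathcal B=\sum_{k=1}^K\sum_{j=1}^k2^{-j}\sum_t\chi_{j,t}$.

If $\beta=0$, then $\mathcal B=0$. Otherwise Lemma \ref{lem:greedy} gives $\mathcal B\le C\sum_{k\le K}\sum_{j\le k}2^{j(1-\beta)/\beta}$. For $\beta\ge1$ this is at most $CK^2$. For $\beta<1$ it is at most $C2^{K(1-\beta)/\beta}\le Cn^{1-\gamma_3}$, because $1-\gamma_3=(1-\beta)/(\alpha-\beta)$. Since $\gamma<1$, we have $\mathcal B\le Cn^{1-\gamma}$ in every case. The same lemma gives
\begin{equation}\label{eq:rank}
\rank W_{k,1}=\rank P_{k+1,n}\le CJ_k\qquad(k<K).
\end{equation}

\smallskip
\emph{Step 2: determinants.}
Let $\bar e_0=(1,0)$ and $\bar e_j=(0,e_j)$ in $\bar H$, and define
\[
\Lambda_l(\mu)=\binom{p+d}{d}\sum_{D\in\D_l}\sum_{j\ge0}\ln\Big(1+\frac1\mu\sum_t\one_D(V_t)\langle X_t,\bar e_j\rangle^2\Big).
\]
Put $S_D=\sum_t\Phi_{D,t}\otimes\Phi_{D,t}$. The monomials in $\Phi_{D,t}$ are bounded by $1$. So \eqref{eq:had} and Lemma \ref{lem:vaw} give
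\begin{equation}\label{eq:dets}
\sum_{D\in\D_l}\ln\det(\Id+S_D/\mu)\le\Lambda_l(\mu),\qquad
\sum_t\ell_{k,t}\le\sum_{l=0}^N\Lambda_l(\mu_{kl}).
\end{equation}

Let $\psi(x)=\min(x,x^{1/\alpha})$. For all $x>0$,
\[
\ln(1+x)+\sum_{j\ge1}\ln(1+xAj^{-\alpha})\le C\psi(x).
\]
For $x\le1$ this follows from $\ln(1+y)\le y$. For $x>1$ the sum is at most $\int_0^\infty\ln(1+xAu^{-\alpha})\,du=Cx^{1/\alpha}$. Jensen's inequality, applied to the expectation and to the average over $D\in\D_l$, now gives
\begin{equation}\label{eq:Lambda}
\E\Lambda_l(\mu)\le CM_l\,\psi\big(n/(M_l\mu)\big).
\end{equation}
This step uses only $\sum_D\one_D(V_t)=1$ and the second moments of $Y_0$. That is why the law of $V$ plays no role.

\smallskip
\emph{Step 3: choice of $\Theta_k$.}
On $D\in\D_l$, let $T_l(v)$ be the Taylor polynomial of $F$ of degree $p$ at $v_D$. Put $T_{-1}=0$. Then $\supnorm{F_v-T_l(v)}\le C2^{-ls}$ for $l\ge-1$.

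On each $D\in\D_l$, the difference $T_l-T_{l-1}$ is thus a polynomial of degree at most $p$ in $2^l(v-v_D)$, bounded in norm by $C2^{-ls}$. Its coefficients are also bounded by $C2^{-ls}$, by the equivalence of norms applied to the real polynomials $\langle(T_l-T_{l-1})(v)x,y\rangle$. Hence there are non-random operators $B_D$ such that
\[
T_N(V_t)X_t=\sum_{l=0}^N\sum_{D\in\D_l}B_D\Phi_{D,t},\qquad
\supnorm{B_D}\le C2^{-ls}\quad(D\in\D_l).
\]

Fix $k$ and write $W=W_{k,1}$. For $D\in\D_l$, let $\Pi_D$ be the spectral projection of $S_D$ for the interval $(\mu_{kl},\infty)$. Let $\Theta_k$ act as $\mu_{kl}^{1/2}B_D\Pi_D$ on the coordinate $D$. Then
\[
f_t-\Theta_kx_t^{(k)}=\big(f_t-T_N(V_t)X_t\big)+\sum_{l=0}^N\sum_{D\in\D_l}B_D\Pi_D^\perp\Phi_{D,t}.
\]
The number $\mathcal A_k$ is the squared norm of the pair $\big((W(f_t-\Theta_kx_t^{(k)}))_t,\ W\Theta_k\big)$. This pair is the sum of a remainder and one term for each level $l$.

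The remainder has expected squared norm at most $Cn(\Delta^2+n^{-2s})$. For each $t$, only one cube of $\D_l$ has $\Phi_{D,t}\ne0$. So the term of level $l$ has squared norm
\[
\sum_{D\in\D_l}\Big(\sum_t\|WB_D\Pi_D^\perp\Phi_{D,t}\|^2+\mu_{kl}\hsnorm{WB_D\Pi_D}^2\Big)
=\sum_{D\in\D_l}\tr\big(WB_D(S_D\wedge\mu_{kl})B_D^*W\big).
\]
Write $\psi_{kl}=\psi(n/(M_l\mu_{kl}))$. By \eqref{eq:trace} and \eqref{eq:rank}--\eqref{eq:Lambda}, the expectation of the last display is at most $Cb_{kl}$, where
\[
b_{kl}=2^{-2ls}\mu_{kl}M_l\min(J_k,\psi_{kl})\quad(k<K),\qquad
b_{Kl}=2^{-2ls}\mu_{Kl}M_l\psi_{Kl}.
\]
Put also $g_{kl}=2^{-k}M_l\psi_{kl}$. By \eqref{eq:dets} and \eqref{eq:Lambda}, $2^{-k}\E\sum_t\ell_{k,t}\le C\sum_lg_{kl}$. Minkowski's inequality and \eqref{eq:step1} now give
\begin{equation}\label{eq:master}
\mathcal E\le Cn^{1-\gamma}+Cn(\Delta^2+n^{-2s})\ln n+C\sum_{k=0}^K\Big(\sum_{l=0}^N\sqrt{b_{kl}+g_{kl}}\Big)^2 .
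\end{equation}
Since $2s>\gamma_1$, we have $n^{-2s}\ln n\le Cn^{-\gamma}$. It remains to bound the last sum by $Cnr_n$.

\smallskip
\emph{Step 4: choice of the ridge parameters.}
If $\beta=0$, let $\mu_{0l}=2^{2ls}$. This is \eqref{eq:mu} with $(u_1,\dots,u_4)=(2s,0,0,0)$. If $\beta>0$, let
\[
a_{kl}=n\,2^{-l(2s+d)}J_k^{\beta-\alpha},\qquad
\mu_{kl}=2^{-k}2^{2ls}\max(1,a_{kl})^{1/(\alpha+1)}.
\]
This is \eqref{eq:mu} with
\[
(u_1,u_2,u_3,u_4)=\Big(2s,\ \frac{\log_2n}{\alpha+1},\ \frac{2s+d}{\alpha+1},\ \frac{\alpha-\beta}{\beta(\alpha+1)}\Big).
\]
For $n\ge C$, the numbers $p$, $K$ and $u_i$ are at most $N^2$. Rounding the $u_i$ down to the grid changes each $\log_2\mu_{kl}$ by at most $4$. It therefore changes $b_{kl}$ and $g_{kl}$ by bounded factors, and we may evaluate the sum in \eqref{eq:master} at the unrounded values.

We claim that $b_{kl}\le g_{kl}$. This is clear when $\mu_{kl}=2^{-k}2^{2ls}$. In the remaining case, $\beta>0$ and $a_{kl}>1$. Then $k<K$, because $J_K^{\alpha-\beta}\ge n$. Since $2^k=J_k^\beta$, we find
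\[
\frac{n}{M_l\mu_{kl}}=J_k^\alpha a_{kl}^{\alpha/(\alpha+1)}\ge1,\qquad\text{so}\qquad\psi_{kl}=J_ka_{kl}^{1/(\alpha+1)}.
\]
Thus $b_{kl}=2^{-k}a_{kl}^{1/(\alpha+1)}M_lJ_k=g_{kl}$, and the claim holds.

\smallskip
\emph{Step 5: summation.}
Suppose $\beta>0$. When $a_{kl}\le1$ we have $n/(M_l\mu_{kl})=J_k^\alpha a_{kl}$. Together with Step 4, this shows that for all $k$ and $l$,
\[
g_{kl}=J_k^{1-\beta}M_l\min\big\{a_{kl}^{1/(\alpha+1)},\ a_{kl}^{1/\alpha},\ J_k^{\alpha-1}a_{kl}\big\}.
\]
Define $\xi_k,\eta_l\ge0$ by $J_k^{\alpha-\beta}=n^{\xi_k}$ and $2^{l(2s+d)}=n^{\eta_l}$. Then $g_{kl}=n^{\varphi(\xi_k,\eta_l)}$, where
\[
\varphi(\xi,\eta)=(1-\gamma_1)\eta+(1-\gamma_3)\xi+\min\Big\{\frac\zeta{\alpha+1},\ \frac\zeta\alpha,\ \zeta+\gamma_3\xi\Big\},\qquad\zeta=1-\xi-\eta .
\]
This function is concave and piecewise affine on $[0,\infty)^2$. There are three regions.
\begin{itemize}
\item If $\zeta\ge0$, then $\varphi=(1-\gamma_1)\eta+(1-\gamma_2)\zeta+(1-\gamma_3)\xi$. This is a convex combination of the numbers $1-\gamma_i$.
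\item If $\zeta<0$ and $\eta\le1$, then, because $1-\gamma_3<1/\alpha$,
\[
\varphi\le(1-\gamma_1)\eta+(1-\gamma_3)(1-\eta)+\zeta\Big(\frac1\alpha-(1-\gamma_3)\Big)<1-\gamma .
\]
\item If $\eta>1$, then $\varphi\le(1-\gamma_1)\eta+\xi+\zeta=1-\gamma_1\eta<1-\gamma$.
\end{itemize}
So $\max\varphi=1-\gamma$. The last sum in \eqref{eq:master} is therefore at most $2(K+1)(N+1)^2n^{1-\gamma}$, which settles the case of a tie.

If there is no tie, the maximum is attained at a single point $(\xi^*,\eta^*)$, a vertex of the triangle $\{\zeta\ge0\}$. Along each ray of the quadrant starting from that point, $\varphi$ is initially affine, so its initial slope is negative. This slope is continuous in the direction, and the admissible unit directions form a compact set. By concavity,
\[
\varphi(\xi,\eta)\le1-\gamma-c\,(|\xi-\xi^*|+|\eta-\eta^*|).
\]
Now $\xi_k\log_2n$ and $\eta_l\log_2n$ are fixed positive multiples of $k$ and $l$. Hence $g_{kl}\le n^{1-\gamma}2^{-c(|k-k^*|+|l-l^*|)}$ for some real $k^*$ and $l^*$. The sum is then at most $Cn^{1-\gamma}$.

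Finally suppose $\beta=0$. Then $K=0$, $1-\gamma_3=1/\alpha$ and $\gamma_2>\gamma_3$. We have $g_{0l}=n^{\varphi_0(\eta_l)}$, where
\[
\varphi_0(\eta)=(1-\gamma_1)\eta+(1-\gamma_3)(1-\eta)\quad(\eta\le1),\qquad
\varphi_0(\eta)=1-\gamma_1\eta\quad(\eta\ge1).
\]
Again the maximum is $1-\gamma$, which settles the case $\gamma_1=\gamma_3$. If $\gamma_1\ne\gamma_3$, both slopes are nonzero. The terms then decay geometrically away from the maximum, and the sum is at most $Cn^{1-\gamma}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}: lower bound}

We use Assouad's method \cite[Chap.~2]{tsy} on three families of processes, one for each exponent. Fix an orthonormal basis $(e_j)$ and a small constant $\kappa\in(0,1/\pi]$.

\smallskip
\emph{Common structure.}
Take three independent i.i.d.\ sequences. The $V_t$ are uniform on $[0,1]^d$. The $U_t$ are centred, with values in $\spn(e_{J+1},\dots,e_{2J})$. The $\eta_t$ are real, with density $\phi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Let $\epsilon_t=U_t+\kappa\eta_te_1$.

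For a finite set $\mathcal I$ and $\omega\in\{-1,1\}^{\mathcal I}$, let $\rho_v^\omega=\sum_{i\in\mathcal I}\omega_i\rho_v^{(i)}$. Each $\rho^{(i)}_v$ will have its range in $\spn(e_1,\dots,e_J)$ and will vanish on that space. The stationary solution of \eqref{eq:carh0} with $a=0$ is then
\[
Z_t=U_t+Z_t',\qquad Z_t'=\rho^\omega_{V_t}U_{t-1}+\kappa\eta_te_1,\qquad\text{and}\qquad\tilde Z_{n+1}=\rho^\omega_{V_{n+1}}U_n .
\]
In each family, the random vectors $\rho^{(i)}_{V_1}U_0$, $i\in\mathcal I$, are orthogonal in $L^2$ and have a common squared norm $\varsigma^2$.

\smallskip
\emph{The three families.}
\begin{enumerate}
\item[(a)] Let $J=1$ and $U_t=\pm\kappa e_2$ with equal probabilities. Let $q=\lceil n^{1/(2s+d)}\rceil$, and let $v_i$, $i\in\mathcal I$, be the lower corners of the $q^d$ cubes of side $1/q$. Take a nonzero $C^\infty$ function $b$ with compact support in $(0,1)^d$ and $|b|\le1$. Set
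\[
\rho_v^{(i)}=\kappa q^{-s}b(q(v-v_i))\,e_2\otimes e_1 .
\]
Then $\varsigma^2=\kappa^4q^{-2s-d}\int b^2$, and $|\mathcal I|\varsigma^2\ge cn^{-\gamma_1}$.

\item[(b)] Let $J=\lceil n^{1/(\alpha+1)}\rceil$ and $\mathcal I=\{1,\dots,J\}$. Let $U_t=\kappa J^{-\alpha/2}\sum_{i\le J}\pm e_{J+i}$, with independent uniform signs. Set $\rho^{(i)}=\kappa J^{-1/2}e_{J+i}\otimes e_1$. Then $\varsigma^2=\kappa^4J^{-\alpha-1}$, and $|\mathcal I|\varsigma^2\ge cn^{-\gamma_2}$.

\item[(c)] Let $J=\lceil n^{1/(\alpha-\beta)}\rceil$, which is at most $n$, and $\mathcal I=\{1,\dots,J\}$. Let $U_t$ take each of the $2J$ values $\pm\kappa J^{-\beta/2}e_{J+i}$ with probability $1/(4n)$, and the value $0$ otherwise. Set $\rho^{(i)}=\kappa\,e_{J+i}\otimes e_i$. Then $\varsigma^2=\kappa^4J^{-\beta}/(2n)$, and $|\mathcal I|\varsigma^2\ge cn^{-\gamma_3}$.
\end{enumerate}

\emph{The laws belong to $\mathcal P$.}
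In all three cases $\supnorm{\rho^\omega_v}\le\kappa$, and $F$ is $(s,C\kappa)$-H\"older. Also $\|U_t\|^2\le\kappa^2J^{-\beta}$; in case (b) this uses $\beta\le\alpha-1$. Hence $\|Z_t\|\le3\kappa\le1$.

Let $H_j=\spn(e_1,\dots,e_j)$. Then $\dist^2(Z_t,H_j)$ is at most $2\kappa^2J^{-\beta}$ for $1\le j<2J$, and it is zero for $j\ge2J$.

The operator $\Gamma$ is diagonal in the basis $(e_j)$. Its first entry is at most $2\kappa^2$, its entries of index $2,\dots,2J$ are at most $2^\alpha\kappa^2J^{-\alpha}$, and the others vanish. In case (c) this uses $J^{\alpha-\beta}\le2^\alpha n$. So Assumptions \ref{ass:rate} hold once $\kappa$ is small enough, independently of $n$.

\smallskip
\emph{Hellinger distances.}
The triples $(V_t,U_{t-1},Z'_t)$, $1\le t\le n$, are i.i.d. Call their common law $Q_\omega$. Suppose that $\omega$ and $\omega'$ differ only at $i$. We claim that
\begin{equation}\label{eq:hell}
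\int\big(\sqrt{dQ_\omega}-\sqrt{dQ_{\omega'}}\big)^2\le1/n .
\end{equation}
The function $\sqrt\phi$ is absolutely continuous on $\R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So $\int(\sqrt{\phi(x-u)}-\sqrt{\phi(x)})^2dx\le\pi^2u^2/4$. In cases (a) and (b), the left-hand side of \eqref{eq:hell} is therefore at most $\pi^2\varsigma^2/\kappa^2\le\pi^2\kappa^2/n\le1/n$. In case (c), the two laws agree outside the event $\{\langle U_{t-1},e_{J+i}\rangle\ne0\}$, which has probability $1/(2n)$ under both. This proves \eqref{eq:hell}.

By Le Cam's inequality,
\[
\int\min\big(dQ_\omega^{\otimes n},dQ_{\omega'}^{\otimes n}\big)\ge\frac12\Big(1-\frac1{2n}\Big)^{2n}\ge\frac18 .
\]

\emph{Conclusion.}
A predictor is a function of the $n$ triples and of the pair $(V_{n+1},U_n)$, which is independent of them. We may assume that its risk is finite for every $\omega$. Given the triples, regard it as a square-integrable function of that pair, and let $\hat\omega_i$ be its coefficient on $\rho^{(i)}_{V_{n+1}}U_n$. By Bessel's inequality, its risk under $\omega$ is at least $\varsigma^2\sum_i\E_\omega(\hat\omega_i-\omega_i)^2$.

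Average over $\omega$ and pair the vectors that differ only at $i$. Since $\frac12\{(x-1)^2+(x+1)^2\}\ge1$, the average risk is at least $|\mathcal I|\varsigma^2/8$. The largest of the three resulting bounds is at least $cn^{-\gamma}$.\qed

\subsection*{Proof of Theorem \ref{thm:gauss}}

\emph{Upper bound.}
Let $R=\ln n$, $H_j=\spn(e_1,\dots,e_j)$ and
\[
\mathcal C=\{z\in H:\ \dist^2(z,H_j)\le R^2(j+1)^{1-\alpha}\text{ for }0\le j\le n\}.
\]
The case $j=0$ shows that $\|z\|\le R$ on $\mathcal C$.

The ratio $\dist^2(Z_0,H_j)/(A\sum_{i>j}i^{-\alpha})$ is a convex combination of the variables $i^\alpha\langle Z_0,e_i\rangle^2/A$. By \eqref{eq:subg} and convexity, its exponential has mean at most $2$. Therefore $\E\|Z_0\|^4\le C$, and
\[
p_n:=\Prob(Z_0\notin\mathcal C)\le2(n+1)e^{-cR^2},\qquad
\delta_n^2:=\E\big[\|Z_0\|^2\one\{Z_0\notin\mathcal C\}\big]\le C\sqrt{p_n}.
\]
Both bounds decay faster than any power of $n$.

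Put $Y_t=R^{-1}Z_t\one\{Z_t\in\mathcal C\}$. It satisfies the hypotheses of Proposition \ref{prop:key} with $\beta=\alpha-1$, and $\E\|Rf_t-\tilde Z_t\|^2\le\delta_n^2$. The map with coefficients $(R^{-1}m_v,\rho_v)$ is $(s,L)$-H\"older, and for this map $\Delta\le(1+L)\delta_n/R$.

The predictor $\hat Z^R_{n+1}$ equals $R\bar Y_{n+1}$ outside an event of probability at most $np_n$, and both have norm at most $R$. The risk is thus at most
\[
C\big(R^2r_n+\delta_n^2\ln n+R^2np_n\big)\le C(\ln n)^2r_n .
\]

\emph{Lower bound.}
In families (a) and (b), replace the random signs in $U_t$ and the variables $\eta_t$ by independent standard normal variables. Given $V$, each $\langle Z_0,e_j\rangle$ is then centred normal with variance at most $C\kappa^2j^{-\alpha}$. So \eqref{eq:subg} holds for small $\kappa$. The squared Hellinger distance between $\mathcal N(u,1)$ and $\mathcal N(0,1)$ is at most $u^2/4$. The preceding proof therefore gives the bounds $cn^{-\gamma_1}$ and $cn^{-\gamma_2}$.

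For the third exponent, keep $\eta_t$ standard normal and let $J=2n$. Let $U_t$ be centred Gaussian with covariance $\kappa^2J^{-\alpha}\Id$ on $E=\spn(e_{J+1},\dots,e_{2J})$. Let $\rho=\kappa O$ on $E$ and $\rho=0$ on $E^\perp$, where $O$ is an isometry from $E$ onto $\spn(e_1,\dots,e_J)$. For small $\kappa$, all these laws belong to $\mathcal P_G$. Draw $O$ from the invariant probability measure, independently of everything else.

Let $\Pi$ be the projection of $E$ on the orthogonal complement of $\spn(U_0,\dots,U_{n-1})$. It has rank $n$ almost surely. Given the innovations and the covariates, $O$ and $O(\Id-2\Pi)$ have the same law and produce the same $Z_1,\dots,Z_n$. The two corresponding values of $\tilde Z_{n+1}$ differ by $2\kappa O\Pi U_n$. Hence the average risk of any predictor is at least
\[
\kappa^2\E\|\Pi U_n\|^2=\kappa^4n(2n)^{-\alpha}\ge cn^{-(\alpha-1)} .
\]
This completes the proof.\qed

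\subsection*{Proof of Theorem \ref{thm:local}}

For i.i.d.\ uniform covariates, $\E|S_h|\le1+2n(2h)^d$. Let $n'=\lceil2+4n(2h)^d\rceil$. By Markov's inequality, $\Prob(|S_h|\le n')\ge1/2$.

Use the bounded families (b) and (c), built with $n'$ in place of $n$. In both, $Z$ is independent of $V$. Condition on covariates for which $|S_h|\le n'$. An $h$-local predictor is then a function of three independent objects:
\begin{itemize}
\item the i.i.d.\ pairs $(U_{t-1},Z'_t)$, $t\in S_h$, of which there are at most $n'$;
\item the vector $U_n$;
\item the remaining $U_t$, whose law does not depend on $\omega$.
\end{itemize}
Condition also on the third object. The conclusion of the lower bound proof of Theorem \ref{thm:main} applies, and shows that the conditional risk, averaged over $\omega$, is at least $|\mathcal I|\varsigma^2/8$.

The unconditional average risk is therefore at least $|\mathcal I|\varsigma^2/16$. This is at least $c\,n'^{-\gamma_2}$ for family (b) and $c\,n'^{-\gamma_3}$ for family (c). Since $n'\le C(1+nh^d)$, the result follows.\qed

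\end{document}
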